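# The Minkowski Forecaster: An Efficient Volume-Based Method for Prediction with Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time method for sequential probability assignment with an arbitrary convex class of predictors and arbitrary outcomes, when the contexts are known in advance or can be sampled. The class is accessed through a linear optimization oracle, and its probabilities need not be bounded away from zero. The method samples from the Minkowski sum of the class and a cube, and its regret is at most one plus the logarithm of the volume of this sum. For *every* symmetric convex class on $n$ known contexts, with predictions clipped at zero, this is within a factor $O(\log\log n)$ of one plus the minimax regret of that class. For all convex classes of entropy $\varepsilon^{-p}$, it gives the optimal rate $n^{p/(p+1)}$. We extend the method to portfolio selection, to convex classes of logits, and to isotonic prediction on any partial order.

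## 1 Introduction

In sequential probability assignment, a learner announces a distribution for the next outcome and pays the negative logarithm of the probability it gave to the outcome that occurs. The problem underlies universal compression, portfolio selection and probabilistic forecasting, and its statistical side is well developed. Shtarkov [Sht87] found the exact minimax regret, and later work bounded it by covering numbers [CBL01, RS15]. Bilodeau, Foster and Roy [BFR20] proved that sup-norm entropy $\varepsilon^{-p}$ gives regret $O(n^{p/(p+1)})$, and that the exponent is optimal. Wu et al. [WHGS22] attained this rate by a mixture over a cover.

These general methods enumerate all outcome sequences or all elements of a cover, which typically takes exponential time. Efficient methods are known for particular classes, including constant rebalanced portfolios [KV02], logistic regression [FKLMS18], and monotone functions on a line [KKM16].

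For Lipschitz losses, an optimization oracle is enough to attain the Rademacher rate when the contexts are known or can be sampled [CBS11, RSS12, BDGR22, HHSY22]; see [BH26] for recent work on classification. Much less is known for logarithmic loss. Bhatt, Haghtalab and Shetty [BHS23] use a maximum likelihood oracle to obtain regret of order $n^{4/5}$ for smoothed contexts and classes whose Rademacher averages grow as $\sqrt n$. They leave open whether oracle-efficient methods can reach the faster statistical rates.

We answer this question for convex classes, using polynomially many calls to a linear optimization oracle. On each of $n$ rounds we see a context $x_t$, choose a distribution $q_t$ on $\{0,1\}$, and observe an arbitrary $y_t$. A function $g$ with values in $[-1,1]$ assigns probability $\max\{g(x_t),0\}$ to the outcome $1$, and $P_g(y)$ denotes the resulting likelihood of the sequence. The regret against a class $G$ is

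$$\mathrm{Reg}=\sum_{t=1}^n\log\frac1{q_t(y_t)}-\min_{g\in G}\log\frac1{P_g(y)}. \tag{1}$$

With known contexts, one algorithm has the following guarantees, with no tuning to the class.

- For every symmetric convex class with minimax regret $V$, its regret is $O((V+1)\log\log n)$.
- For every convex class of sup-norm entropy $\varepsilon^{-p}$, its regret is $O(n^{p/(p+1)})$.
- For every class, convex or not, whose Rademacher average on any $k$ points is at most $\sqrt{dk}$, its regret is $O(d^{1/3}n^{2/3})$. This rate is also optimal.

The last two bounds extend to i.i.d. contexts given unlabeled data, and to smoothed contexts at a cost described in Section 6.1. We also solve the logarithmic-loss version of a problem of Kotłowski, Koolen and Malek [KKM16], who ask for an efficient algorithm for online isotonic regression on partial orders.

Small probabilities are the source of the difficulty, and they change the answer itself. Against the nonnegative part of the unit $\ell_1$ ball, always predicting zero has square-loss regret at most $2$. Under logarithmic loss, the minimax regret of the same class is $\Omega(\sqrt n)$.

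The method and its analysis have four ingredients.

- We replace Shtarkov's sum by the volume of a convex body. The closest earlier work is Mourtada's [Mou23], which identifies the minimax regret of a convex *Gaussian* model with the logarithm of the Wills functional. Our functional is its analogue for the $\ell_1$ intrinsic volumes of [Lei12]. Writing a binary outcome as the sign of a latent variable is classical [AC93], as is the data-processing inequality for Shtarkov sums [IWK20]. Log-concave sampling is used for transductive linear prediction in [QRZ24].
- We prove a reverse inequality, which bounds the volume by the Shtarkov sum. This is the main technical result.
- We handle random contexts by a random playout on unlabeled data, following [RSS12, RS16].
- For more than two outcomes, we construct a simplex-valued unbiased estimator of a probability vector observed with uniform noise.

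## 2 Notation

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, $C=[0,1]^n$, $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. Sums and differences of sets are Minkowski sums and differences, so $A-C=\{a-c:a\in A,\ c\in C\}$. For $I\subseteq[n]$, the set $A_I$ is the projection of $A$ on the coordinates in $I$, and $\operatorname{vol}(A_I)$ is its $|I|$-dimensional volume, with $\operatorname{vol}(A_\emptyset)=1$. The Rademacher average is $\mathfrak R(A)=\mathbb E\max_{a\in A}\langle\epsilon,a\rangle$, where $\epsilon$ is a vector of independent uniform signs. Finally, $H_1=[0,\infty)$ and $H_0=(-\infty,0]$.

## 3 Setup

Until Section 6, the $n$ contexts are known in advance. We identify the class with a compact set $G\subseteq[-1,1]^n$, which we assume meets $[0,1]^n$. This covers every class of probability vectors and every class containing zero. We have

$$P_g(y)=\prod_{i=1}^n (g_i^+)^{y_i}(1-g_i^+)^{1-y_i}.$$

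The adversary may present the coordinates in any adaptive order, each one once. To lighten notation, we call the $t$-th presented coordinate $t$. In any order, the minimax regret is [Sht87]

$$V(G)=\log\sum_{y\in\{0,1\}^n}\max_{g\in G}P_g(y). \tag{2}$$

By Jensen's inequality, randomization does not lower this value.

**Definition 1.** A *linear optimization oracle* for $G$ takes $w\in\mathbb R^n$ and returns a maximizer of $\langle w,g\rangle$ over $G$, to a requested accuracy. Running times count each call as one step.

An oracle for $G$ is also an oracle for its convex hull.

We use three standard algorithmic facts. In the first two, the convex body contains a known ball of radius $r$ and lies in a known ball of radius $R$.

- **(F1)** Weak linear optimization, weak separation and weak membership for such a body reduce to one another in polynomial time. They can also be solved for its intersection with explicit halfspaces, given a ball inside the intersection [GLS88, Chapter 4].
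- **(F2)** Given weak membership, one can sample within total variation $\varepsilon$ of the uniform distribution on the body, in time polynomial in the dimension, $R/r$ and $1/\varepsilon$ [DFK91, LS93].
- **(F3)** Let $U$ be convex and Lipschitz on a box with sides at least one, and computable to any inverse-polynomial accuracy. One can sample within total variation $\varepsilon$ of the density proportional to $e^{-U}$, in time polynomial in the dimension, the diameter, the Lipschitz constant and $1/\varepsilon$ [AK91].

## 4 A Volumetric Relaxation

Let $z$ be uniform on the cube $g-C$. The events $\{z_i>0\}$ are independent and have probabilities $g_i^+$. Hence, with $O_y=\prod_i H_{y_i}$ denoting the orthant of $y$,

$$P_g(y)=\operatorname{vol}\big((g-C)\cap O_y\big)\le \operatorname{vol}\big((G-C)\cap O_y\big). \tag{3}$$

For a nonempty compact $A\subset\mathbb R^n$, define

$$\Lambda(A)=\log\operatorname{vol}(A-C).$$

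Maximizing (3) over $g$ and summing over $y$ gives $V(G)\le\Lambda(G)$. When $G$ is convex, the right side of (3) is the volume of a convex body. We record some properties of $\Lambda$, with proofs in Section 8.

**Lemma 1.**

(a) $\Lambda$ is monotone and translation invariant, and $e^{\Lambda}$ is subadditive over finite unions.

(b) $\Lambda(\lambda A)\le\lambda\Lambda(A)$ for $\lambda\ge1$.

(c) If $A$ is convex and $s>0$, then $\operatorname{vol}(A-sC)=\sum_{I\subseteq[n]}s^{\,n-|I|}\operatorname{vol}(A_I)$.

**Lemma 2.**

(a) If $G$ is covered by $N$ axis-parallel boxes, each with side lengths summing to at most $\varepsilon n$, then $\Lambda(G)\le\log N+\varepsilon n$.

(b) If $\mathfrak R(G_I)\le\sqrt{d|I|}$ for all $I$, then $\Lambda(\operatorname{conv}G)\le4d^{1/3}n^{2/3}$.

Part (a) gives $\Lambda(G)=O(n^{p/(p+1)})$ under sup-norm entropy $O(\varepsilon^{-p})$. Both rates are unimprovable, even without computational constraints.

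For (a), take $k$ blocks of length $\ell=n/k$, and the vectors that are constant on each block with values in $[0,1/\ell]$. The Shtarkov sum of a block is at least $1+(1-1/\ell)^{\ell-1}\ge1+1/e$, so $V=\Omega(k)$. When $k\asymp\ell^p$, the entropy is $O(\varepsilon^{-p})$ and $k\asymp n^{p/(p+1)}$.

For (b), take $G=\{g\in C:\|g\|_2^2\le d\}$ for an integer $1\le d\le n/e$. Put $k=\lfloor(n\sqrt d/e)^{2/3}\rfloor$. The sequences with $k$ ones contribute at least $\binom nk(d/k)^{k/2}\ge e^k$ to the sum in (2).

## 5 The Minkowski Forecaster

We enlarge the cube slightly, so that every orthant contains a known piece of the body. Set $\tau=1/(8n)$ and

$$B_0=G+[-1-\tau,\tau]^n,\qquad B_t=B_{t-1}\cap\{z:z_t\in H_{y_t}\}.$$

The ideal forecast is

$$q_t^*(y)=\frac{\operatorname{vol}(B_{t-1}\cap\{z_t\in H_y\})}{\operatorname{vol}(B_{t-1})}, \tag{4}$$

and Algorithm 1 estimates it by sampling. Our main result is the following.

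**Theorem 3.** *Let $G$ be convex. Algorithm 1 runs in time polynomial in $n$ and $\log(1/\delta)$. Against any adversary it satisfies*

$$\mathrm{Reg}\le\Lambda(G)+1,$$

*both in expectation and with probability at least $1-\delta$. If moreover $G=-G$, then*

$$V(G)\le\Lambda(G)\le\big(2\lceil\log_2\log_2(n+4)\rceil+4440\big)\big(V(G)+1\big). \tag{5}$$

> **Algorithm 1: The Minkowski forecaster**
>
> **Input:** an oracle for $G$, and $0<\delta\le1/(2\log(16n))$. Set $M=\lceil2\tau^{-2}\log(2n/\delta)\rceil$.
>
> For $t=1,\dots,n$:
>
> 1. Draw $M$ independent points, each within total variation $\tau/2$ of the uniform distribution on $B_{t-1}$.
> 2. Let $\tilde q_t(1)$ be the fraction of points with $z_t>0$, and let $\tilde q_t(0)=1-\tilde q_t(1)$.
> 3. Predict $q_t(y)=(\tilde q_t(y)+\tau)/(1+2\tau)$.
> 4. Observe $y_t$ and add the constraint $z_t\in H_{y_t}$.

Theorem 3 is proved in Appendix A. Its computational part is the next lemma.

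**Lemma 4.** *Each round takes polynomial time. Given the past, the quantity $\max_y\log(q_t^*(y)/q_t(y))$ is at most $2\tau$ with probability at least $1-\delta/n$, and its expectation is at most $3/(4n)$.*

**Proof.** Linear optimization over $B_0$ requires one oracle call and an optimization over a cube. Since $G$ meets $[0,1]^n$, we have $[-\tau,\tau]^n\subseteq B_0\subseteq[-3,2]^n$. Thus $B_{t-1}$ contains a known cube of side $\tau$, and (F1) and (F2) implement Step 1.

By Hoeffding's inequality, $|\tilde q_t(1)-q_t^*(1)|\le\tau$ with probability at least $1-\delta/n$. On this event $q_t(y)\ge q_t^*(y)/(1+2\tau)$ for both $y$. In all cases $q_t(y)\ge\tau/2$. The expectation is therefore at most $2\tau+(\delta/n)\log(16n)\le3/(4n)$. ∎

Inequality (5) compares the algorithm with the best strategy for the *given* class on the *given* contexts. It applies to kernel balls, to norm balls of linear predictors, and to symmetric convex hulls of base classifiers.

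For several classes the clipping is immaterial. Let $G$ consist of the $[-1,1]$-valued Lipschitz functions on a finite metric space, or those of bounded total variation or bounded Dirichlet energy on a weighted graph. Then $g\in G$ implies $g^+\in G$, so the comparators are exactly $G\cap[0,1]^n$. The oracle is an explicit convex program. We therefore obtain a polynomial-time, nearly minimax forecaster on every metric space and every graph.

## 6 Extensions

We now allow random contexts, more than two outcomes, and other links between the class and its probabilities.

### 6.1 Random contexts

Let $\mathcal G$ be a class of functions $\mathcal X\to[-1,1]$ containing a $[0,1]$-valued function. For a tuple $x$ of contexts, let $\mathcal G|_x$ be the closed convex hull of its value vectors. We assume an oracle for each such set, and measurability of the quantities below.

Suppose we can sample from a distribution $\mu$. Given the past, $x_t$ has density at most $1/\sigma$ with respect to $\mu$, so that $\sigma=1$ is the i.i.d. case. The outcome $y_t$ may depend on the past and on $x_t$, but not on the learner's fresh randomness in round $t$.

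Let $n\ge2$. Put $L=1$ if $\sigma=1$ and $L=\lceil\sigma^{-1}\log n\rceil$ otherwise, and let $m=Ln$. On round $t$, draw a fresh tuple $U_t$ of $L(n-t)$ points from $\mu$. Then perform round $t$ of Algorithm 1 on the contexts $(x_1,\dots,x_t,U_t)$, with parameters chosen for horizon $m$.

**Lemma 5.** *This method satisfies $\mathbb E\,\mathrm{Reg}\le\mathbb E_{x\sim\mu^m}\Lambda(\mathcal G|_x)+3$.*

**Proof.** For labeled contexts $S$ and unlabeled contexts $U$, form the body $B_0$ on $(S,U)$ and impose the sign constraints of $S$. Let $\Phi(S;U)$ be the logarithm of its volume.

Adding a point to $U$ gives a body that projects onto the old one, with fibers of length between $1$ and $4$. Hence

$$0\le\Phi(S;U,x)-\Phi(S;U)\le\log4. \tag{6}$$

Let $S_t$ be the first $t$ examples, and put $\mathrm{Rel}_t=\mathbb E_U\Phi(S_t;U)$ with $U\sim\mu^{L(n-t)}$. By (4),

$$-\log q_t^*(y_t)+\Phi(S_t;U_t)=\Phi(S_{t-1};x_t,U_t). \tag{7}$$

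We use the coupling of [HRS21, BDGR22]. Given the past, draw $u_1,\dots,u_L$ independently from $\mu$, and accept each with probability $\sigma$ times the density of $x_t$ at that point. The first accepted point has the law of $x_t$. Thus $x_t$ can be coupled to lie among the $u_j$, except with probability $(1-\sigma)^L\le1/n$.

By (6), the right side of (7) has conditional expectation at most $\mathrm{Rel}_{t-1}+(\log4)/n$. Since $U_t$ is independent of $S_t$, summing over the rounds gives

$$\mathbb E\Big[\sum_t-\log q_t^*(y_t)+\mathrm{Rel}_n\Big]\le\mathrm{Rel}_0+\log4.$$

By (3), $\mathrm{Rel}_n\ge\log\sup_gP_g(y)$. By Lemma 1(c), $\mathrm{Rel}_0\le\mathbb E\Lambda(\mathcal G|_x)+1/4$. Lemma 4 adds at most $3/4$. ∎

Suppose $\operatorname{conv}\mathcal G$ is covered by $N$ brackets $[l_j,u_j]$ with $\mathbb E_\mu(u_j-l_j)\le\varepsilon$. Jensen's inequality gives

$$\mathbb E\Lambda(\mathcal G|_x)\le\log\sum_j\mathbb E\prod_{i\le m}\big(1+u_j(x_i)-l_j(x_i)\big)\le\log N+\varepsilon m.$$

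Under the Rademacher assumption of Lemma 2(b), the regret is $O(d^{1/3}m^{2/3})$. For fixed $\sigma$, this improves the exponent $4/5$ of [BHS23] to $2/3$, although we use a different oracle and more calls to it.

### 6.2 Many outcomes and portfolios

Let $\Delta$ be the probability simplex in $\mathbb R^K$, $K\ge2$, and let $F\subseteq\Delta^n$ be convex and compact. On round $t$ we choose $q_t\in\Delta$, observe a nonzero $r_t\in\mathbb R_+^K$, and pay $-\log\langle q_t,r_t\rangle$. We compete with the best sequence $f\in F$. Basis vectors $r_t$ give logarithmic loss on $K$ outcomes, and general $r_t$ give portfolio selection [Cov91].

Normalize volume on $E=\{z\in\mathbb R^K:\sum_jz_j=0\}$ so that $u-\Delta$ has volume one for $u\in\Delta$. Put $\Lambda_K(F)=\log\operatorname{vol}(F-\Delta^n)$. The next lemma supplies a replacement for the sign of $z$.

**Lemma 6.** *For nonzero $z\in E$ with exactly $k$ positive coordinates, let*

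$$\varphi_j(z)=\frac1{K-1}\Big(\mathbf 1\{z_j>0\}+(K-1-k)\frac{z_j^+}{\|z^+\|_1}\Big).$$

*Then $\varphi(z)\in\Delta$, and $\int_{u-\Delta}\varphi(z)\,dz=u$ for every $u\in\Delta$.*

**Proof.** The first claim holds because $1\le k\le K-1$.

Let $\nu$ be the image of volume on $E$ under $z\mapsto z^+$. For $v\in\mathbb R_+^K$ write $s=\sum_jv_j$. Since $\{z\in E:z^+\le v\}=v-s\Delta$, the distribution function of $\nu$ is $\nu([0,v])=s^{K-1}$.

Any polynomial $P$ with nonnegative coefficients is the distribution function of a measure on $\mathbb R_+^K$. On the face where exactly the coordinates in $I$ are positive, this measure has density $\partial_IP=(\prod_{i\in I}\partial_i)P$. This is immediate for monomials and extends by linearity.

Apply this to $P=s^{K-1}$ and $P_j=v_js^{K-2}$. Neither measure charges the faces with $|I|\in\{0,K\}$. On a face with $1\le|I|=k\le K-1$,

$$\partial_IP=\frac{(K-1)!}{(K-1-k)!}s^{K-1-k},\qquad 
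\partial_IP_j=\frac{(K-2)!}{(K-1-k)!}s^{K-1-k}\Big(\mathbf 1\{j\in I\}+(K-1-k)\frac{v_j}s\Big).$$

The ratio $\partial_IP_j/\partial_IP$ is $\varphi_j$, viewed as a function of $v=z^+$. So $\varphi_j\,d\nu$ has distribution function $P_j$, and $P_j(u)=u_j$ for $u\in\Delta$. ∎

**Theorem 7.** *Given a linear optimization oracle for $F$, there is an algorithm running in time polynomial in $n$, $K$ and $\log(1/\delta)$ whose regret is at most $\Lambda_K(F)+1$ with probability at least $1-\delta$. The vector $r_t$ may depend on $q_t$.*

**Proof.** Rescale so that $\max_jr_{t,j}=1$, which leaves regret unchanged, and let $\tau=1/(2Kn)$. Let $B_t$ be the set of $(w_1,\dots,w_t,z_{t+1},\dots,z_n)$ for which some $f\in F$ satisfies

$$0\le w_s\le\langle f_s,r_s\rangle+\tau\quad(s\le t),\qquad z_s\in f_s-\Delta\quad(s>t).$$

Let $q_t^*$ be the mean of $\varphi(z_t)$ under the uniform distribution on $B_{t-1}$.

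Fix all coordinates except the $t$-th. Let $W$ be the set of values $f_t$ over those $f\in F$ that satisfy the constraints on the fixed coordinates. If $W$ is empty, the fibers of $B_{t-1}$ and $B_t$ are both empty. Otherwise the first fiber is $W-\Delta$, and by Lemma 6 the second has length

$$\max_{u\in W}\langle u,r_t\rangle+\tau\le\int_{W-\Delta}\big(\langle\varphi(z),r_t\rangle+\tau\big)\,dz.$$

Integrating over the fixed coordinates gives $\operatorname{vol}(B_t)\le(\langle q_t^*,r_t\rangle+\tau)\operatorname{vol}(B_{t-1})$. Also $\operatorname{vol}(B_n)\ge\max_f\prod_t\langle f_t,r_t\rangle$ and $\operatorname{vol}(B_0)=e^{\Lambda_K(F)}$.

The body $B_t$ is the sum of a linear image of $F$ and $[-1,\tau]^t\times(-\Delta)^{n-t}$, cut by the halfspaces $w_s\ge0$. It contains $[0,\tau]^t\times\prod_{s>t}(f_s-\Delta)$ for any $f\in F$, and the oracle provides such an $f$. By (F1), (F2) and Hoeffding's inequality, we can compute $\tilde q_t\in\Delta$ with $\|\tilde q_t-q_t^*\|_\infty\le\tau$, except with probability $\delta/n$.

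Play $q_t=(\tilde q_t+2\tau\mathbf 1)/(1+2K\tau)$. Since $\|r_t\|_1\ge1$, on the good event

$$\langle q_t,r_t\rangle\ge\frac{\langle q_t^*,r_t\rangle+\tau}{1+2K\tau}.$$

Multiplying over the rounds bounds the regret by $\Lambda_K(F)+2Kn\tau$. ∎

If $F$ has a sup-norm $\varepsilon$-cover by $N$ points of $\Delta^n$, the identity $\nu([0,v])=s^{K-1}$ gives $\Lambda_K(F)\le\log N+n(K-1)\log(1+K\varepsilon)$.

The theorem also covers any finite losses $\ell_t$ for which $e^{-\eta\ell_t}$ is concave on $\Delta$. A supporting affine function of $e^{-\eta\ell_t}$ at the interior point $q_t$ has the form $\langle\cdot,r_t\rangle$ with $r_t\ge0$. Feeding these vectors to the algorithm gives regret at most $(\Lambda_K(F)+1)/\eta$ against all sequences in $F$, with no bound on the gradients.

### 6.3 Other links

Clipping is the link that corresponds to uniform noise. Now let $\kappa=e^{-\psi}$ be a density on $\mathbb R$, where $\psi$ is even, convex, Lipschitz and efficiently computable, with $\psi'(1)\ge1/3$. Let $\Gamma$ be its distribution function. Let $\Theta\subseteq[-D,D]^n$ be convex and compact, with a linear optimization oracle, and let $\theta\in\Theta$ assign probability $\Gamma(\theta_i)$ to $y_i=1$. Define

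$$\pi(z)=\max_{\theta\in\Theta}\prod_i\kappa(z_i-\theta_i),\qquad\Lambda_\kappa(\Theta)=\log\int\pi(z)\,dz.$$

Directly from the definition, $\Lambda_\kappa$ has the properties in Lemma 1(a) and is additive over Cartesian products. For Gaussian noise, the analogue of (8) below is McMullen's inequality; see [McM91, Mou23].

**Lemma 8.** *Expected regret $\Lambda_\kappa(\Theta)+1$ is attainable in time polynomial in $n$, $D$ and the Lipschitz constant of $\psi$. The map $\lambda\mapsto\Lambda_\kappa(\lambda\Theta)$ is concave on $[0,\infty)$ and vanishes at zero. For independent $\xi_i\sim\kappa$,*

$$\Lambda_\kappa(\Theta)\le\mathbb E\max_{\theta\in\Theta}\sum_i\psi'(\xi_i)\theta_i. \tag{8}$$

**Proof.** We have $\int_{O_y}\pi\ge\max_\theta P_\theta(y)$. So predicting the sign of $z_t$ under the normalized density $\pi$, conditioned on the past signs, has regret at most $\Lambda_\kappa(\Theta)$.

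The function $-\log\pi(z)=\min_\theta\sum_i\psi(z_i-\theta_i)$ is convex and Lipschitz. It can be evaluated to inverse-polynomial accuracy by the ellipsoid method, applied to $\Theta$ thickened by a small cube. Once $|z_i|\ge D+1$, it grows in $|z_i|$ with slope at least $1/3$. Thus $\mathbb P(|z_i|>D+1+s)\le e^{-s/3}$ under any sign constraints, and we may truncate to a box of side $O(D+\log n)$. Now (F3) and the estimate in Lemma 4 give the algorithm.

The set $\{(\lambda\theta,\lambda):\theta\in\Theta,\lambda\ge0\}$ is convex, so $\min_\theta\sum_i\psi(z_i-\lambda\theta_i)$ is jointly convex in $(z,\lambda)$. Marginals of log-concave functions are log-concave by Prékopa's theorem, which proves the concavity. For $0<\lambda\le1$, this concavity and the convexity of $\psi$ give

$$\Lambda_\kappa(\Theta)\le\frac{\Lambda_\kappa(\lambda\Theta)}\lambda\le\frac1\lambda\log\mathbb E\exp\Big(\lambda\max_\theta\sum_i\psi'(\xi_i)\theta_i\Big).$$

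The maximum is a bounded random variable, so letting $\lambda\to0$ proves (8). ∎

**Theorem 9.** *Let $\Gamma$ be the logistic function. Let $\Theta\subseteq[-D,D]^n$ be convex and compact and contain zero, where $D\ge1$. If $V$ is the minimax regret of this class, then $\Lambda_\kappa(\Theta)\le41D(V+1)$.*

In particular, if all probabilities are at least inverse polynomial in $n$, the method loses only a factor $O(\log n)$. Symmetry is not needed. The proof is in Appendix B.

### 6.4 Isotonic prediction on partial orders

Fix a partial order on $[n]$, and compete with all order-preserving maps $[n]\to[0,1]$. For a total order, [KKM16] gives regret $O(n^{1/3}\log^{2/3}n)$ under logarithmic loss, by dynamic programming. Since an increasing link preserves monotonicity, we are free to choose the noise in Section 6.3.

**Theorem 10.** *Let the partial order have width $w$, and let $V$ be its minimax regret under logarithmic loss. There is a polynomial-time algorithm, using no oracle, with expected regret*

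$$O\big(\min\{V\log(n+2),\ w^{2/3}n^{1/3}\}\big).$$

*For $w$ incomparable chains of equal length, $V=\Omega(w^{2/3}n^{1/3})$.*

For a total order the algorithm thus attains the minimax rate $\Theta(n^{1/3})$, with no logarithmic factor. The proof is in Appendix B.

## 7 Open Problems and Future Directions

We do not know whether an efficient method can remove the factor $\log\log n$ in Theorem 3, or the factor $\log n$ in Theorem 10.

For convex classes of probabilities without symmetry, we obtain the optimal rate for a given entropy, but not optimality for each individual class. It would be interesting to know whether the latter is possible with polynomially many oracle calls. For a non-convex class we compete with its convex hull, so our results do not give logarithmic regret for general finite classes.

The running time is a polynomial of high degree. Consecutive bodies differ by one halfspace, so it may be possible to reuse samples across rounds. Removing the need for unlabeled data in Section 6.1 is another natural goal.

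## 8 Proofs

**Proof of Lemma 1.** Part (a) follows from the corresponding properties of volume.

For (b), convexity of $C$ gives $A-C=\lambda^{-1}(\lambda A-C)+(1-\lambda^{-1})(-C)$. The multiplicative Brunn–Minkowski inequality then yields $\operatorname{vol}(A-C)\ge\operatorname{vol}(\lambda A-C)^{1/\lambda}$.

For (c), adding a segment of length $s$ in direction $i$ to a convex set lengthens each nonempty fiber by $s$. The volume therefore increases by $s$ times the volume of the projection along direction $i$. Apply this to the $n$ edges of $-sC$ in turn. ∎

**Proof of Lemma 2.** A box with sides $s_i$ has $\Lambda=\sum_i\log(1+s_i)\le\sum_is_i$. Together with Lemma 1(a), this proves (a).

For (b), let $A\subset\mathbb R^k$ be convex and compact, and let $X$ be the unit $\ell_1$ ball. The facets of $X$ are congruent and have the sign vectors as normals. Hence the mixed volume $\mathsf V(X,\dots,X,A)$ equals $\operatorname{vol}(X)\,\mathfrak R(A)$. Minkowski's first inequality [Sch14] states that $\mathsf V(X,\dots,X,A)^k\ge\operatorname{vol}(X)^{k-1}\operatorname{vol}(A)$. Since $\operatorname{vol}(X)=2^k/k!$,

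$$\operatorname{vol}(A)\le(2\mathfrak R(A))^k/k!.$$

Taking convex hulls does not change Rademacher averages. Put $x=(4edn^2)^{1/3}$. By Lemma 1(c) and $k^k\le e^kk!$,

$$e^{\Lambda(\operatorname{conv}G)}\le\sum_{k\ge0}\frac{n^k}{k!}\cdot\frac{(2\sqrt{dk})^k}{k!}\le\sum_{k\ge0}\Big(\frac{x^k}{k!}\Big)^{3/2}\le e^{3x/2}.$$

Finally, $\frac32(4e)^{1/3}<4$. ∎

The appendices use two more lemmas. The *affinity* of distributions $P$ and $Q$ is $\sum_y\sqrt{P(y)Q(y)}$. It is multiplicative over products. For Bernoulli distributions with means $a$ and $b$, it equals $1-\frac12(\sqrt a-\sqrt b)^2-\frac12(\sqrt{1-a}-\sqrt{1-b})^2$, and the two squares sum to at least $(a-b)^2$. So Bernoulli products with mean vectors $u$ and $u'$ have affinity at most

$$\min\Big\{\exp\big(-\tfrac12\|\sqrt u-\sqrt{u'}\|_2^2\big),\ \exp\big(-\tfrac12\|u-u'\|_2^2\big)\Big\}. \tag{9}$$

**Lemma 11.** *Suppose a family of distributions on a finite set satisfies $\sum_y\sup_QQ(y)\le e^v$. Any subfamily with pairwise affinities at most $e^{-v}/2$ has at most $2e^v$ members.*

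**Proof.** Otherwise, choose $N=\lfloor2e^v\rfloor+1$ members. Pointwise, $\max_jQ_j\ge\sum_jQ_j-\sum_{j<l}\min\{Q_j,Q_l\}$, and $\min\{Q_j,Q_l\}\le\sqrt{Q_jQ_l}$. Summing over $y$ gives

$$e^v\ge N-\frac{N(N-1)}4e^{-v}\ge\frac N2>e^v,$$

a contradiction. ∎

**Lemma 12.** *Every nonempty convex compact $A\subset\mathbb R^k$ satisfies $\operatorname{vol}(A)\le15^k\max_{a\in A}\prod_i|a_i|$.*

**Proof.** Assume the volume is positive, and let $Z$ be uniform on $A$. Each $Z_i$ has a log-concave density; call its supremum $M_i$. The differential entropy of such a density satisfies $h(Z_i)\le1-\log M_i$ [BM11].

Since $\mathbb P(|Z_i|\le s)\le2M_is$, the variable $|Z_i|$ stochastically dominates a uniform variable on $[0,1/(2M_i)]$. Hence $\mathbb E\log|Z_i|\ge-1-\log(2M_i)$. By subadditivity of entropy,

$$\log\operatorname{vol}(A)=h(Z)\le\sum_ih(Z_i)\le k\log(2e^2)+\mathbb E\log\prod_i|Z_i|.$$

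The claim follows because $2e^2<15$. ∎

## Appendix A. Proof of Theorem 3

**Regret bound.** The ideal forecasts telescope:

$$\prod_tq_t^*(y_t)=\operatorname{vol}(B_n)/\operatorname{vol}(B_0).$$

By (3), $\operatorname{vol}(B_n)\ge\max_gP_g(y)$. By Lemma 1(c), $\operatorname{vol}(B_0)\le(1+2\tau)^ne^{\Lambda(G)}\le e^{\Lambda(G)+1/4}$. So the ideal forecasts have regret at most $\Lambda(G)+1/4$ on every sequence and in every order.

By Lemma 4, sampling adds at most $1/4$ with probability at least $1-\delta$, and at most $3/4$ in expectation. The same lemma gives the running time.

The lower bound in (5) was shown in Section 4. For the upper bound, assume $G=-G$, and write

$$V=V(G),\qquad R=V+1,\qquad G[\rho]=\{g\in G:\|g\|_1\le\rho\}.$$

We first bound $\Lambda$ on small $\ell_1$ balls, and then cover $G$ by few such balls.

**Volume of a small ball.** We claim that, for every $\rho>0$,

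$$\Lambda(G[\rho])\le60(V+\rho). \tag{10}$$

Let $T=\frac12G[\rho]$, a symmetric subset of $G\cap[-\frac12,\frac12]^n$. For $J\subseteq[n]$, put

$$m(J)=\max_{h\in T}\prod_{i\in J}h_i^+.$$

Let $A=\frac1{30}G[\rho]=\frac1{15}T$. For each $I$, Lemma 12 gives

$$\operatorname{vol}(A_I)\le\max_{h\in T}\prod_{i\in I}|h_i|\le\sum_{J\subseteq I}m(J)\,m(I\setminus J).$$

For the second inequality, take $J=\{i\in I:h_i>0\}$ and use $-h\in T$. Summing over $I$ and applying Lemma 1(c),

$$e^{\Lambda(A)}\le\Big(\sum_{J\subseteq[n]}m(J)\Big)^2.$$

We now compare $m(J)$ with a likelihood. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, every $h\in T$ satisfies

$$\prod_{i\notin J}(1-h_i^+)\ge e^{-2\|h\|_1}\ge e^{-\rho}.$$

Therefore $m(J)\le e^\rho\max_{g\in G}P_g(\mathbf 1_J)$, and $\sum_Jm(J)\le e^{\rho+V}$ by (2). This gives $\Lambda(A)\le2(V+\rho)$. Lemma 1(b) with $\lambda=30$ proves (10).

**One covering step.** For $g_0\in G$, call $\{g\in G:\|g-g_0\|_1\le\rho\}$ a *cell of radius $\rho$*. We claim that every cell of radius $\rho$ is covered by at most $e^{2R}$ cells of radius $6\sqrt{\rho R}$.

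To each $g$ in the cell, associate $h=(g-g_0)/2$. By symmetry and convexity, $h\in G[\rho/2]$. Consider the distribution $Q_h=P_h\otimes P_{-h}$ on $\{0,1\}^{2n}$. Both factors belong to the model, so

$$\sum_y\max_hQ_h(y)\le e^{2V}.$$

The mean vector of $Q_h$ is $u=(h^+,h^-)$. It satisfies $\|u\|_1=\|h\|_1\le\rho/2$, and $\|u-u'\|_1=\|h-h'\|_1$ for any two such vectors.

Suppose $\|g-g'\|_1>6\sqrt{\rho R}$. By the Cauchy–Schwarz inequality,

$$9\rho R<\|u-u'\|_1^2\le\|\sqrt u-\sqrt{u'}\|_2^2\,\|\sqrt u+\sqrt{u'}\|_2^2\le2\rho\,\|\sqrt u-\sqrt{u'}\|_2^2.$$

By (9), the affinity of $Q_h$ and $Q_{h'}$ is at most $e^{-9R/4}\le e^{-2V}/2$. Lemma 11 now shows that a subset of the cell with pairwise distances above $6\sqrt{\rho R}$ has at most $2e^{2V}\le e^{2R}$ points. A maximal such subset supplies the centers of the required cover.

**Iterating the cover.** The class $G$ is itself a cell of radius $\rho_0=n$, centered at zero. Define $\rho_{j+1}=6\sqrt{\rho_jR}$, so that

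$$\frac{\rho_{j+1}}{36R}=\sqrt{\frac{\rho_j}{36R}}.$$

After $j_*=\lceil\log_2\log_2(n+4)\rceil$ steps, this ratio is at most $n^{2^{-j_*}}\le2$. Thus $G$ is covered by at most $e^{2Rj_*}$ cells of radius $72R$.

Each such cell lies in a translate of $2G[36R]$. By Lemma 1(b) and (10),

$$\Lambda(2G[36R])\le120(V+36R)\le4440R.$$

Lemma 1(a) gives $\Lambda(G)\le(2j_*+4440)R$, which is (5). ∎

## Appendix B. Proofs of Theorems 9 and 10

**Proof of Theorem 9.** Put $R=V+1$ and $\Theta'=\Theta/D\subseteq\Theta\cap[-1,1]^n$. By the concavity in Lemma 8, $\Lambda_\kappa(\Theta)\le D\Lambda_\kappa(\Theta')$.

On $[-1,1]$, the logistic function has derivative at least $1/6$ and values in $[\frac14,\frac34]$. By (9), points of $\Theta'$ at Euclidean distance above $r=\sqrt{72R}$ give distributions with affinity at most $e^{-R}\le e^{-V}/2$. By Lemma 11, $\Theta'$ is covered by at most $e^R$ convex sets of the form

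$$A=\{\theta\in\Theta':\|\theta-\theta^0\|_2\le r\},\qquad\theta^0\in\Theta'.$$

Fix one such set. Let $p=\Gamma(\theta^0)$ and draw $y\sim P_{\theta^0}$. The function $\log(1+e^x)$ has second derivative at most $1/4$. Together with Jensen's inequality, this gives

$$V\ge\mathbb E\max_{\theta\in A}\log\frac{P_\theta(y)}{P_{\theta^0}(y)}\ge\mathbb E\max_{\theta\in A}\langle y-p,\theta-\theta^0\rangle-\frac{r^2}8.$$

Generate $y_i$ as $(1+\epsilon_i)/2$ with probability $\frac12$, and otherwise as an independent Bernoulli variable of mean $2p_i-\frac12$. Then $\mathbb E[y-p\mid\epsilon]=\epsilon/4$, so the last expectation is at least $\mathfrak R(A)/4$. Hence $\mathfrak R(A)\le4V+r^2/2\le40R$.

For logistic noise, $\psi'(\xi_i)=\tanh(\xi_i/2)$ is symmetric and lies in $[-1,1]$. It is therefore the conditional mean of a uniform sign. By (8) and Jensen's inequality, $\Lambda_\kappa(A)\le\mathfrak R(A)$. Summing over the cover gives $\Lambda_\kappa(\Theta')\le41R$. ∎

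**Proof of Theorem 10.** Clipping an isotonic function to $[\beta,1-\beta]$ keeps it isotonic. If $\beta\le1/(n+1)$, this increases its total loss by at most $-n\log(1-\beta)\le1$. So it suffices to apply Lemma 8 to the explicit polytope $\Theta$ of isotonic vectors in $[-D,D]^n$, for a link with $\Gamma(-D)\le1/(n+1)$. We give two such choices. The Bayes mixture of the two forecasters attains the smaller bound, at an additional cost of $\log2$.

*Comparison with the minimax regret.* Take the logistic link and $D=\log(n+2)$. The resulting model is contained in the isotonic class, so Theorem 9 gives $\Lambda_\kappa(\Theta)\le41D(V+1)$. The constant functions $0$ and $1$ show that $V\ge\log2$, and the first bound follows.

*The bound in terms of width.* Take $D=1$ and $a=(n+1)^{-1/3}$. Let $\kappa(x)$ be proportional to

$$(1-|x|)^2\quad\text{for }|x|\le1-a,\qquad a^2e^{-2(|x|-1+a)/a}\quad\text{otherwise}.$$

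Then $\psi'(x)=2\operatorname{sign}(x)/\max\{1-|x|,a\}$, so the assumptions of Section 6.3 hold with Lipschitz constant $2/a$. The normalizing constant is $2[(1-a^3)/3+a^3/2]\ge2/3$. Consequently,

$$\Gamma(-1)\le a^3=\frac1{n+1},\qquad\mathbb E\psi'(\xi)=0,\qquad\mathbb E\psi'(\xi)^2\le3\big(4(1-a)+2a\big)\le12.$$

Consider first a chain of length $\ell$. Split it into $k=\lceil\ell^{1/3}\rceil$ consecutive nonempty blocks, each of size at most $2\ell/k$. For an isotonic $\theta$, let $c_j$ be the ceiling of $k$ times its last value on block $j$, and set $c_0=-k$. The sequence $c_1\le\dots\le c_k$ lies in $\{-k,\dots,k\}$, so there are at most $\binom{3k}k\le8^k$ possibilities.

Fix this sequence. Then $\theta$ belongs to the convex set $A$ of vectors that, on each block $j$, are nondecreasing with values in $[(c_{j-1}-1)/k,\ c_j/k]$. The lengths $s_j$ of these intervals sum to at most $3$. Up to translation, the restriction of $A$ to block $j$ is $s_j$ times the convex hull of the indicators of suffixes, including the empty suffix. By (8) and Doob's $L_2$ maximal inequality,

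$$\Lambda_\kappa(A)\le\sum_js_j\cdot2\sqrt{12\cdot2\ell/k}\le6\sqrt{24\ell/k}.$$

The class of isotonic vectors on the chain therefore has $\Lambda_\kappa\le k\log8+6\sqrt{24\ell/k}\le34\,\ell^{1/3}$.

By Dilworth's theorem, the partial order splits into $w$ chains, of lengths $\ell_1,\dots,\ell_w$. The polytope $\Theta$ lies in the product of their isotonic classes. Hence

$$\Lambda_\kappa(\Theta)\le34\sum_{i=1}^w\ell_i^{1/3}\le34\,w^{2/3}n^{1/3}.$$

*Lower bound.* On a chain of length $\ell$, take $k=\lfloor\ell^{1/3}\rfloor$ initial consecutive blocks of size $k^2$. On block $j$, allow either of the constants $(j-1)/k$ and $j/k$, and give all remaining points the value $1$. Every such choice is isotonic.

By (9), the two distributions $P$ and $Q$ on a block have affinity at most $e^{-1/2}$. Thus

$$\sum_y\max\{P(y),Q(y)\}=2-\sum_y\min\{P(y),Q(y)\}\ge2-e^{-1/2}.$$

Shtarkov sums multiply over these blocks and over incomparable chains. For $w$ chains of length $n/w$, this gives $V\ge w\lfloor(n/w)^{1/3}\rfloor\log(2-e^{-1/2})$. ∎
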